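# Longest Runs of 2-Opt on Random Points in a Normed Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many iterations can the 2-opt heuristic for the traveling salesman problem perform on $n$ uniformly random points in the unit square, when an adversary chooses the initial tour and the improving changes? Polynomial upper bounds have long been known for the Euclidean and Manhattan norms. We show that the answer depends strongly on the norm. Under $L_p$ with $4\le p<\infty$ the expected number is $n^{p+1+o(1)}$. Under the Euclidean norm it lies between $n^{3-o(1)}$ and $n^{7/2+o(1)}$. Under certain smooth, strictly convex norms, arbitrarily close to the Euclidean one, the number is at least $2^{\Omega(n/\log^2 n)}$ with high probability.

## 1 Introduction

The 2-opt algorithm repeatedly replaces two edges of a tour by two others, as long as this shortens the tour. Call a sequence of such improving 2-changes a *run*, and let $R(V)$ be the largest number of changes in a run on the point set $V$. Thus $R(V)$ is the number of iterations under the worst initial tour and the worst pivot rule. It is the standard measure of speed in the probabilistic analysis of 2-opt.

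Chandra, Karloff and Tovey [1] studied both the quality and the speed of 2-opt on uniformly random points. They proved that the expected performance ratio is bounded under *every* norm, but their polynomial bounds on speed cover only $L_1$ and $L_2$. This paper asks how large $R$ really is, and whether the restriction on the norm is necessary.

**Upper bounds: how soon must a run end?** For uniform points in the Euclidean unit square, Kern [6] showed that $R=O(n^{16})$ with high probability. The first bounds on the expectation were $O(n^{10}\log n)$ under $L_2$ and $O(n^6\log n)$ under $L_1$ [1]. The best published bounds are due to Englert, Röglin and Vöcking [3], who allow each point its own density, bounded by $\phi$. They obtain $O(n^{13/3}\phi^{8/3}\log(n\phi))$ under $L_2$ and $O(n^4\phi)$ under $L_1$. Gaussian perturbations are treated in [7, 9]. We prove the following in the plane, for every $\delta>0$.

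- Under $L_p$ with $1<p<\infty$, the expectation of $R$ is $O(n(n\phi)^{\max\{p,4\}+\delta})$.
- Under $L_2$ it is $O(n^{7/2}\phi^{9/4}(n\phi)^\delta)$.

**Lower bounds: how long can a run last?** Exponentially long runs were constructed by Lueker [8] for general weights, and in [3] for specially placed points in the $L_p$ plane. Observed iteration counts, on the other hand, are usually subquadratic [5]. We know of no earlier superquadratic lower bound for uniform points under any norm. We prove that each of the following holds with high probability.

- Under $L_p$ with $2\le p<\infty$, uniform points have $R\ge n^{p+1-o(1)}$. In particular, $R\ge n^{3-o(1)}$ in the Euclidean plane. If $\phi$ is at most polynomial in $n$, suitable densities give $R\ge n(n\phi)^{p-o(1)}$.
- Under a fixed smooth, strictly convex norm, which may be taken arbitrarily close to $L_2$, uniform points have $R\ge 2^{\Omega(n/\log^2n)}$.

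For $4\le p<\infty$ the bounds match in both exponents, that of $n$ and that of $\phi$. The last result shows that the speed theorems of [1], unlike the quality theorem, cannot be extended to all norms. The exponent is not even continuous at $p=\infty$. Since the $L_\infty$ plane is isometric to the $L_1$ plane, the exponent there is at most $4$ by [3].

We do not determine the Euclidean exponent; we only confine it to $[3,7/2]$. Our lower bounds use adversarial initial tours and pivots, and exact comparison of lengths. They say nothing about any particular pivot rule.

Several ideas come from earlier work. As in [8] and [3], our long runs are counters in which each level drives the next one twice. The main new point is that almost no tour length need be lost between levels, so the counter can use all the precision that a random point set offers. The upper bounds build on Kern's area estimate [6], the joint treatment of several changes in [1], and the linking of changes through shared edges in [3, 4].

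## 2 Preliminaries

We write $\|\cdot\|$ for the norm that measures tours, $|\cdot|$ for the Euclidean norm, and $(x_a,y_a)$ for the coordinates of a point $a$. The unit square is $I^2$.

A *2-change* deletes tour edges $ab$ and $cd$ with four distinct endpoints and adds $ac$ and $bd$, provided that the result is a tour. Its *gain* is
$$G(a,b,c,d)=\|a-b\|+\|c-d\|-\|a-c\|-\|b-d\|,$$
and it is *improving* if the gain is positive. Note that $G(a,b,c,d)=G(b,a,d,c)$. Translating or dilating the point set does not affect $R$.

Following [3], a *$\phi$-perturbed instance* consists of $n$ independent points of $I^2$, each having a density bounded by $\phi\ge1$. The case $\phi=1$ is the *uniform instance*.

We use the Chernoff bound in the following form: a sum of independent indicators with mean $\mu$ is less than $\mu/2$ with probability at most $e^{-\mu/8}$.

## 3 Building Long Runs from Swaps

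This section reduces the construction of a long run to a linear identity. Afterwards we need not consider the order or orientation of the tour.

Suppose we are given *left sites* and *right sites*. A site is a symbol, and it comes with a subset of the plane called its *region*. A *pair* $ab$ consists of a left site $a$ and a right site $b$, and a *vector* is a formal integer combination of pairs. For left sites $a\ne d$ and right sites $b\ne c$, the vector
$$[a,d;b,c]=ab+dc-ac-db$$
is called a *swap*. It is *safe* if $G(a^*,b^*,c^*,d^*)>0$ for all points $a^*,b^*,c^*,d^*$ in the respective regions. We write $X^+$ for the vector $X$ with its negative coefficients replaced by zero.

**Lemma 3.1.** *Let $S_0,\dots,S_K$ be vectors and let $\mathcal L_0,\dots,\mathcal L_K$ be lists of safe swaps, with $\mathcal L_K$ nonempty, such that*
$$S_k=2S_{k+1}+\sum_{Q\in\mathcal L_k}Q\quad(k<K),\qquad S_K=\sum_{Q\in\mathcal L_K}Q .$$
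*For an integer $m\ge1$ put*
$$Z=mS_0^++\sum_{k=1}^KS_k^++\sum_{k=0}^K\sum_{Q\in\mathcal L_k}Q^+ .$$
*Let the demand of a site be twice the sum of the coefficients in $Z$ of the pairs containing it. Suppose that every site can be given as many points of $V$ as it demands, all from its region, with no point given twice. Then $R(V)\ge m2^K$.*

**Proof.** Let $\Sigma_K=\mathcal L_K$, and let $\Sigma_k$ be $\mathcal L_k$ followed by two copies of $\Sigma_{k+1}$. Then $\Sigma_k$ has sum $S_k$ and at least $2^{K-k}$ terms. Let $\Sigma$ consist of $m$ copies of $\Sigma_0$.

A prefix of $\Sigma_k$ consists of a prefix of $\mathcal L_k$, at most one complete copy of $\Sigma_{k+1}$, and a prefix of $\Sigma_{k+1}$. By induction, the sum of every prefix of $\Sigma$ is at most $Z$ in each coordinate.

A *triple of type $ab$* is a path of three points, with its ends in the region of $a$ and its middle in the region of $b$. Form disjoint triples, as many of each type as $Z$ prescribes. The initial tour passes through the triples one after another and then through the remaining points.

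Suppose the tour contains a triple $a'b^*a''$ of type $ab$ and a triple $d'c^*d''$ of type $dc$. Two segment reversals exchange their middle points:
$$a'\,b^*a''\cdots d'\,c^*d''\ \longrightarrow\ a'\,c^*d'\cdots a''\,b^*d''\ \longrightarrow\ a'\,c^*a''\cdots d'\,b^*d''.$$
These are 2-changes with gains $G(a',b^*,c^*,d'')$ and $G(a'',b^*,c^*,d')$. If $[a,d;b,c]$ is safe, both are improving. Together they subtract $[a,d;b,c]$ from the vector that counts triples by type.

Perform the swaps of $\Sigma$ in order in this way. Since $Z$ minus any prefix sum is nonnegative, the two required triples are always present. ∎

## 4 A Norm with Nearly Exponential Runs

**Theorem 4.1.** *For every $\epsilon\in(0,1)$ there is a strictly convex norm on $\mathbb R^2$, infinitely differentiable away from the origin and satisfying $(1-\epsilon)|v|\le\|v\|\le|v|$, with the following property. For all large $n$, the uniform instance has $R\ge2^{\Omega(n/\log^2n)}$ with probability at least $1-1/n$.*

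The unit circle of this norm is extremely flat at the horizontal direction. When the four edges of a 2-change are nearly horizontal and their horizontal extents cancel, the steepest edge decides the sign of the gain.

**Proof.** *The norm.* Let $\psi(t)=\exp(-e^{1/t})$ for $t>0$, and let $\psi(0)=0$. Then $\psi(|t|)$ is smooth, and $\psi''(t)>0$ for small $t>0$. Choose a smooth even function $\mu$ of period $\pi$, with values in $[0,1]$, such that

- $\mu$ vanishes only on $\pi\mathbb Z$;
- $\mu(\theta)=\psi''(|\tan\theta|)/\cos^3\theta$ near $0$;
- $\mu=1$ at distance more than $\epsilon$ from $\pi\mathbb Z$.

Define the norm by the classical integral representation
$$\|(x,y)\|=\frac12\int_{-\pi/2}^{\pi/2}|x\sin\theta-y\cos\theta|\,\mu(\theta)\,d\theta .$$
With $\mu\equiv1$ this would be the Euclidean norm, which gives the stated inequalities. The norm is strictly convex because $\mu>0$ almost everywhere. It is smooth because its restriction to the Euclidean unit circle is a convolution with $\mu$.

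The substitution $s=\tan\theta$ gives $\|(1,t)\|=\frac12\int|s-t|\,\mu(\theta)\cos^3\theta\,ds$. This function of $t$ is even, and near $0$ its second derivative is $\psi''(|t|)$. Hence a segment with horizontal extent $X$ and small slope $t$ has length
$$X\|(1,0)\|+X\psi(|t|).\tag{1}$$

*The sites.* Rescale the square to $[-100,100]^2$. Let $C_0$ be a large constant, and put
$$r=\frac1{2\ln n},\qquad \Delta=\frac{C_0\ln n}{n},\qquad\eta=\frac1{200}.$$
Let $K$ be the largest integer with $2K+4\le r/\Delta$, so that $K=\Theta(n/\log^2n)$.

For $1\le i\le2K+3$ we take left sites $A_i,A_i'$ and right sites $B_i,B_i'$. Unprimed sites have *weight* $9$ and primed sites have weight $1$. The region of a site with weight $\omega$ and index $i$ is given by
$$\omega\le|x|\le(1+\eta)\omega,\qquad |y/x-(2r-i\Delta)|\le\eta\Delta,$$
with $x<0$ for left sites and $x>0$ for right sites. We add a left site $A_*$ with region $[-100,-99]\times[-r,r]$ and a right site $B_*$ with region $[99,100]\times[-r,r]$. All these regions are disjoint.

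A pair whose sites have weights $\omega,\omega'$ and indices $i,j$ is given *depth* $(\omega i+\omega'j)/(\omega+\omega')$. This is a multiple of $1/10$. Pairs containing $A_*$ or $B_*$ have depth $\infty$. Among pairs of finite depth we use only those with $|i-j|\le4$.

**Claim 4.2.** *For large $n$, the swap $[a,d;b,c]$ is safe whenever $ab$ has smaller depth than both $ac$ and $db$.*

**Proof of Claim 4.2.** Consider a segment joining the two regions of a pair of finite depth $D$. Its slope is the average of the values of $y/x$ at its ends, weighted by $|x|$. So the slope lies in $[r,2r]$ and is within $5\eta\Delta=\Delta/40$ of $2r-D\Delta$. For a pair of infinite depth, the slope is at most $r/2$ in absolute value.

Now choose points in the four regions, and let $s$ be the slope for $ab$. The slopes for $ac$ and $db$ are at most $s-\Delta/20$ in absolute value. The first terms of (1) cancel in $G$, so
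$$G\ge2\psi(s)-400\,\psi(s-\Delta/20).$$
On $(0,2r]$ we have $(\ln\psi)'(t)=e^{1/t}/t^2\ge n$. Therefore $\psi(s)\ge n^{C_0/20}\psi(s-\Delta/20)$, and $G>0$. □

*The counter.* Put $\langle ab\rangle=[a,A_*;b,B_*]$. Then
$$\langle ab\rangle-\langle ac\rangle=[a,A_*;b,c],\qquad\langle ab\rangle-\langle db\rangle=[a,d;b,B_*],$$
$$\langle ab\rangle+\langle dc\rangle-\langle ac\rangle-\langle db\rangle=[a,d;b,c].$$
Write $X\Rightarrow Y$ if $X-Y$ is a sum of safe swaps. By the first two identities and Claim 4.2, we may replace either site in a bracket whenever this increases the depth.

Let $E_i=\langle A_iB_i\rangle$ and $H_j=\langle A_j'B_j'\rangle$. For $i<j\le i+4$, the pairs $A_iB_j'$ and $A_j'B_i$ have depth strictly between $i$ and $i+\frac12$. Hence
$$E_i\Rightarrow\langle A_iB_j'\rangle\Rightarrow H_j,\tag{2}$$
$$E_i+H_j\Rightarrow\langle A_iB_j'\rangle+\langle A_j'B_i\rangle\Rightarrow\langle A_iB_{i+1}\rangle+\langle A_{i+1}B_i\rangle\Rightarrow2E_{i+1}.\tag{3}$$
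Using (3) twice and then (2), with twelve swaps in all, we obtain
$$E_i+2H_{i+4}\Rightarrow2E_{i+1}+H_{i+4}\Rightarrow E_{i+1}+2E_{i+2}\Rightarrow H_{i+2}+2E_{i+2}.$$
So the vectors $S_k=E_{2k+1}-H_{2k+3}$ satisfy $S_k\Rightarrow2S_{k+1}$ for $0\le k<K$. By (2), $S_K$ is a sum of two safe swaps.

Apply Lemma 3.1 with $m=1$. Each indexed site has demand $O(1)$ and a region of area at least $2\eta^2\Delta$. For large $C_0$, that region contains at least $24\ln n$ points in expectation. The sites $A_*$ and $B_*$ have demand $O(n/\log^2n)$, and their regions contain $\Omega(n/\log n)$ points in expectation. By the Chernoff bound, all demands are met with probability at least $1-1/n$, and then $R\ge2^K$. ∎

## 5 Lower Bounds Under $L_p$

**Theorem 5.1.** *Let $p>1$. Suppose there are linearly independent vectors $e_1,e_2$ and a constant $\kappa>0$ such that*
$$\|e_1+te_2\|=\|e_1\|+(\kappa+o(1))|t|^p\qquad(t\to0).\tag{4}$$
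*Fix $\delta>0$ and $A\ge0$. For all large $n$ and all $1\le\phi\le n^A$, there is a $\phi$-perturbed instance for which $R\ge n(n\phi)^{p-\delta}$ with probability at least $1-1/n$. The run deletes only edges longer than a positive constant that depends on the norm and on $\delta$.*

For $\phi=1$ the instance is necessarily the uniform one. The $L_p$ norm satisfies (4) with the standard basis. For $1<p<2$ it also satisfies (4) with exponent $2$, using $e_1=(1,1)$ and $e_2=(1,-1)$.

The exponent arises as follows. Inside a strip of width $W$ parallel to $e_1$, the gains of interest have order $W^p$, and uniform points populate strips down to about $W=1/n$. If a gain of order $1$ can be halved repeatedly with almost no loss, it pays for about $n^p$ changes. A tour can store $\Omega(n)$ such gains.

### 5.1 Halving a Swap

In this subsection every point of the plane may serve as a left site and as a right site. For $x_a<x_b$ let
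$$w(a,b)=\frac{|y_b-y_a|^p}{(x_b-x_a)^{p-1}}.$$
A *quad* is a tuple $Q=(a,d;b,c)$ in which both $a,d$ lie strictly to the left of both $b,c$, and whose *value*
$$g(Q)=w(a,b)+w(d,c)-w(a,c)-w(d,b)$$
is positive. Quads form an open subset of $\mathbb R^8$. In sums, $Q$ stands for the swap $[a,d;b,c]$. We now write $X\Rightarrow Y$ if $X-Y$ is a sum of quads.

**Lemma 5.2.** *There are numbers $\lambda<2^{-1/p}$, arbitrarily close to $2^{-1/p}$, with the following property. For $\tau(x,y)=(x,\lambda y)$ there are quads $Q,Q_1,\dots,Q_M$, none having a point on the $x$-axis, such that*
$$Q=2\tau(Q)+Q_1+\dots+Q_M.$$

The proof moves quads around without changing their value. Given $(a,d;b,c)$, put $f=w(a,\cdot)-w(d,\cdot)$, so that the value is $f(b)-f(c)$. A *right slide* passes to a quad $(a,d;b',c')$ with $f(b')=f(b)$ and $f(c')=f(c)$. A *left slide* moves $a$ and $d$ in the same way, within level sets of $w(\cdot,b)-w(\cdot,c)$. The level sets need not be connected. Write $Q\sim Q'$ if a sequence of slides leads from $Q$ to $Q'$. This is an equivalence relation.

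**Claim 5.3.** *If $Q\sim Q'$, then every neighborhood $\mathcal O$ of $Q'$ contains a quad $Q''$ with $Q\Rightarrow Q''$.*

**Proof.** For a single slide we show that $Q$ has a neighborhood whose members all satisfy the conclusion. The claim then follows by induction along the sequence of slides. By symmetry, consider a right slide from $(a,d;b,c)$ to $(a,d;b',c')$.

The derivative $\partial f/\partial y$ vanishes at $z$ only if $az$ and $dz$ have the same slope, that is, only on the line $ad$. Such a point $z$ is a global extremum of $f$. Indeed, if $x_a<x_d$, then convexity gives $w(a,z)\le w(a,d)+w(d,z)$ for all $z$, with equality on the line. The case $x_d<x_a$ is symmetric, and if $x_a=x_d$ the line misses the domain of $f$. Since $f$ is nowhere locally constant, every local minimum is a global minimum, and likewise for maxima.

As $f(b')>f(c')$, we can therefore choose $b''$ near $b'$ and $c''$ near $c'$ with
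$$f(b'')<f(b),\qquad f(c'')>f(c),\qquad(a,d;b'',c'')\in\operatorname{int}\mathcal O.$$
These conditions survive small changes of $a,d,b,c$. Under them, all three terms on the right of
$$[a,d;b,c]=[a,d;b,b'']+[a,d;b'',c'']+[a,d;c'',c]$$
are quads. □

Call a quad *symmetric at height $t$* if, for some $i,j>0$ and $x_0<x_1$,
$$a=(x_0,t-i),\quad d=(x_0,t+i),\quad b=(x_1,t+j),\quad c=(x_1,t-j).$$

**Claim 5.4.** *Symmetric quads of the same height and value are equivalent.*

**Proof.** The value is $g=2\big((i+j)^p-|i-j|^p\big)/(x_1-x_0)^{p-1}$. Fix $g$ and $t$. Then $x_1-x_0=\Lambda(i,j)$ for a continuous function $\Lambda$ that is strictly increasing in $i$ and tends to $0$ as $j\to0$. The quad is determined by $(x_0,i,j)$.

Two such quads with the same left points differ by a right slide, since $f(b)=g/2=-f(c)$ for both. Similarly, two with the same right points differ by a left slide. Thus we may change $j$ freely, and we may change $i$ to $i'$ while adding $\Lambda(i,j)-\Lambda(i',j)$ to $x_0$.

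It remains to change $x_0$ alone. Let $D(j)=\Lambda(i,j)-\Lambda(2i,j)$. Changing $i$ to $2i$, then $j$ to $j'$, and then $2i$ back to $i$ adds $D(j)-D(j')$ to $x_0$. The function $D$ is continuous and negative, and it tends to $0$ as $j\to0$. Hence the available shifts fill an interval around $0$, and repeating them gives every shift. □

Call a quad *flat* if $a,d,c$ lie on one horizontal line. Then $x_d<x_a$, $f(c)=0$ and $f(b)=g$. So flat quads with the same left points and the same value differ by a right slide. We shall also use this observation:

$(*)$ If a quad has $x_b\le x_c$, $y_b\ne y_c$ and $w(d,b)>w(d,c)$, then a left slide makes it flat.

To see this, note that $w(\cdot,b)-w(\cdot,c)$ is positive at $d$, and hence at $a$. At a point $(x,y_c)$ with $x<x_b$ it equals $|y_b-y_c|^p/(x_b-x)^{p-1}$, which takes every positive value.

**Claim 5.5.** *Every flat quad is equivalent to a symmetric quad.*

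**Proof.** Take any symmetric quad at height $0$. Slide $b=(x,y)$ along its level set
$$|y+i|^p-|y-i|^p=\tfrac g2(x-x_0)^{p-1},$$
letting $x$ decrease to $x_0$. Then $y\to0$ and $w(d,b)\to\infty$, so eventually $(*)$ applies. Hence some flat quad $F_0$ is equivalent to a symmetric quad.

A map $(x,y)\mapsto(\alpha x+\beta,\gamma y+t)$ with $\alpha,\gamma>0$ multiplies $w$ by a constant. It therefore preserves slides, flatness and symmetry. Given a flat quad $F$, some such map takes $F_0$ to a quad with the same left points and value as $F$. That quad is equivalent both to $F$ and to a symmetric quad. □

**Proof of Lemma 5.2.** Let
$$a=(0,-1),\quad d=(0,1),\quad b=(1,3),\quad c=(1,-3),\quad e=(1,0),$$
and let $Q=(a,d;b,c)$ have value $g$. Then $Q=Q'+Q''$, where $Q'=(a,d;b,e)$ and $Q''=(d,a;c,e)$. These two quads have value $g/2$ and are mirror images in the $x$-axis.

Since $w(d,b)=2^p>1=w(d,e)$, observation $(*)$ shows that $Q'$ is equivalent to a flat quad with its left points on the $x$-axis. Its mirror image has the same left points and value, and is equivalent to $Q''$. Thus $Q'\sim Q''$. By Claims 5.5 and 5.4, there is a height $t$ such that both are equivalent to $\tau_0(Q)$, where $\tau_0(x,y)=(x,2^{-1/p}y+t)$.

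Let $0<\lambda<2^{-1/p}$ and $\tau(x,y)=(x,\lambda y+t)$. Use subscripts $0$ and $1$ for images under $\tau_0$ and $\tau$. Then
$$\tau_0(Q)-\tau(Q)=[a_0,d_0;b_0,b_1]+[a_0,d_0;c_1,c_0]+[a_0,a_1;b_1,c_1]+[d_1,d_0;b_1,c_1].$$
In each term, the first left point is directly below the second, and the first right point is directly above the second. By strict convexity of $|y|^p$, each term is a quad. This remains true when $a_0,d_0,b_0,c_0$ are moved slightly, so $\tilde Q\Rightarrow\tau(Q)$ for all $\tilde Q$ near $\tau_0(Q)$. Claim 5.3 now gives $Q'\Rightarrow\tau(Q)$ and $Q''\Rightarrow\tau(Q)$. Therefore $Q\Rightarrow2\tau(Q)$.

For all but finitely many $\lambda$, the fixed line $y=t/(1-\lambda)$ of $\tau$ avoids the points of $Q$, and hence those of $\tau(Q)$. Translate this line to the $x$-axis. If any other site in the resulting identity lies on the axis, replace it throughout by a nearby point off the axis. The identity is preserved and all values stay positive. ∎

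### 5.2 Placing the Counter

**Proof of Theorem 5.1.** Use coordinates with respect to $e_1,e_2$. Choose $\lambda$ as in Lemma 5.2, and $\zeta\in(0,1)$, such that
$$\frac{1-\zeta}{\log_2(1/\lambda)}>p-\delta.$$
Give a site $(x,y)$ the region $[x-\eta,x+\eta]\times[y-\eta|y|,\,y+\eta|y|]$. This assignment commutes with $\tau$. Take $\eta>0$ so small that $Q,Q_1,\dots,Q_M$ remain quads when their points move within their regions. By compactness, their values and the horizontal extents of their pairs then stay above a positive constant.

Apply $\tau^k$ to one of these perturbed quads, of value $\tilde g$. The four slopes become $O(\lambda^k)$. By (4), each of its pairs $ab$ then has length $(x_b-x_a)\|e_1\|+(\kappa+o(1))w(a,b)$. The first terms cancel in $G$, so
$$G=\lambda^{kp}(\kappa\tilde g+o(1))$$
uniformly as $k\to\infty$. Hence there is a constant $k_0$ such that $\tau^k(Q)$ and all $\tau^k(Q_i)$ are safe for $k\ge k_0$. A fixed dilation and translation puts all their regions inside $I^2$.

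Let $K$ be the largest integer with $\lambda^K\ge n^{\zeta-1}/\phi$, so that $K=O(\log n)$. Put $S_k=\tau^{k_0+k}(Q)$. For $k<K$ let $\mathcal L_k$ consist of the swaps $\tau^{k_0+k}(Q_i)$, and let $\mathcal L_K$ consist of $S_K$. The identities required in Lemma 3.1 hold.

There are $O(K)$ sites, each with a region of area $\Omega(\lambda^K)$. The four sites of $S_0$ have demand $2m+O(K)$ and regions of area $\Omega(1)$. The other sites have demand $O(K)$.

Reserve $\lfloor n/8\rfloor$ of the points for each site of $S_0$, and divide the rest evenly among the other sites. A point reserved for a site is drawn uniformly from a subset of $I^2$ of area $1/\phi$ that contains, or is contained in, the region of the site. The expected number of reserved points falling in the region is $\Omega(n)$ for the sites of $S_0$, and $\Omega(n^\zeta/K)$ for the others.

By the Chernoff bound, all demands are met with probability at least $1-1/n$, for some $m=\Omega(n)$. For large $n$, Lemma 3.1 gives
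$$R\ge m2^K\ge\frac m2\,(n\phi)^{(1-\zeta)/\log_2(1/\lambda)}\ge n(n\phi)^{p-\delta}.$$
Every deleted edge joins the two regions of a pair in one of the swaps, so it has length $\Omega(1)$. ∎

## 6 Upper Bounds Under $L_p$

**Theorem 6.1.** *Fix $\delta>0$. The following hold for all $\phi$-perturbed instances.*

*(a) Under $L_p$ with fixed $1<p<\infty$, we have $E[R]=O(n(n\phi)^{\max\{p,4\}+\delta})$.*

*(b) Under $L_2$, we have $E[R]=O(n^{7/2}\phi^{9/4}(n\phi)^\delta)$.*

*(c) Under $L_2$, for fixed $\ell\in(0,1]$, the longest run that deletes only edges of length at least $\ell$ has $O(n(n\phi)^{2+\delta})$ changes in expectation.*

Part (c) matches Theorem 5.1 for $p=2$, so the remaining Euclidean gap comes from short edges. Part (a), Theorem 5.1 and Markov's inequality give the following.

**Corollary 6.2.** *Under $L_p$ with fixed $4\le p<\infty$, the uniform instance has $E[R]=n^{p+1+o(1)}$, and $\log R/\log n\to p+1$ in probability. For $\phi$ at most polynomial in $n$, the supremum of $E[R]$ over $\phi$-perturbed instances is $n(n\phi)^{p+o(1)}$.*

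Here is an outline of the proof of Theorem 6.1. A long run contains a linked family of changes with tiny gains, and each new point in the family must fall in a thin set. The difficulty is that this set is much wider when two earlier points are close together. We show that a point can cause such a loss only once, because it has only two tour edges. The improbability of the close pair then pays for the loss.

In this section $X\lesssim Y$ means $X\le CY$, where $C$ depends only on $p$ and on the constants $q$ and $J$ introduced below. We put $P=\max\{p,4\}$.

### 6.1 Changes of Small Gain

The *thickness* $\operatorname{th}(B)$ of a set $B\subseteq I^2$ is the supremum of $\operatorname{area}(B\cap D)/\operatorname{radius}(D)$ over all discs $D$. Thickness is subadditive and at most $\sqrt\pi$. The points within distance $\omega$ of a line form a set of thickness at most $4\omega$. For $0<q<1/2$ and $u\in I^2$, summing over dyadic annuli around $u$ gives
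$$\int_B|z-u|^{-2q}\,dz\lesssim\operatorname{th}(B).\tag{5}$$

For $\epsilon>0$ and distinct $a,b,c\in I^2$, let
$$B(a,b,c)=\{d\in I^2:|G(a,b,c,d)|\le\epsilon\}.$$
Put $\rho=|b-c|$, $f(z)=\|z-c\|-\|z-b\|$ and $t=f(a)$. Then $G(a,b,c,d)=f(d)-t$.

**Fact 6.3.** *Fix $p$. Take a horizontal or vertical line and a number $\xi>0$. Consider the points $d\ne b,c$ of the line at which $|f(d)-t|\le\epsilon$ and the derivative of $f$ along the line is at least $\xi$ in absolute value. The number of connected components of this set is bounded by a constant depending only on $p$.*

These sets form a family definable in the real field with exponentiation. That structure is o-minimal [10], and the members of a definable family in an o-minimal structure have boundedly many components [2, Chapter 3]. For rational $p$ the family is simply semialgebraic.

**Lemma 6.4.** *Under $L_p$, let $s=\min\{|x_b-x_c|,|y_b-y_c|\}$ and $\omega_0=(\epsilon/\rho)^{1/P}$. Then*
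$$\operatorname{th}(B(a,b,c))\lesssim\omega_0\min\{1,\omega_0/s\}.$$

**Proof.** We first bound $|\nabla f|$ from below. Let $\sigma(\theta)=\min\{|\cos\theta|,|\sin\theta|\}$. The gradient of the norm at $(\cos\theta,\sin\theta)$ has Euclidean length $\gtrsim1$. Its polar angle $\chi(\theta)$ is increasing, and $\chi(\theta+\pi)=\chi(\theta)+\pi$. Off the axes,
$$\chi'(\theta)=\frac{(p-1)|\cos\theta\sin\theta|^{p-2}}{|\cos\theta|^{2p-2}+|\sin\theta|^{2p-2}}\gtrsim\sigma(\theta)^{P-2}.$$

For $d\in I^2\setminus\{b,c\}$, let $\Gamma$ be the arc, of length $\beta\le\pi$, between the directions of $d-b$ and $d-c$. The function $\sigma$ is comparable to the distance from $\frac\pi2\mathbb Z$. So on a constant fraction of $\Gamma$ it is within a constant factor of its maximum over $\Gamma$. Therefore
$$|\nabla f(d)|\gtrsim\int_\Gamma\sigma^{P-2}\gtrsim\beta\,(\max\nolimits_\Gamma\sigma)^{P-2}.$$

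Let $h_1$ be the distance from $d$ to the line $bc$. Let $h_2$ be its distance to the nearer of the horizontal and vertical lines through $b$. Since $|d-b|\,|d-c|\sin\beta=\rho h_1$, we have $\beta\ge\rho h_1/2$. The direction of $d-b$ shows that $\max_\Gamma\sigma\ge h_2/\sqrt2$.

We also have $\max_\Gamma\sigma\ge s/\sqrt8$. Indeed, some endpoint of $\Gamma$ has $|\sin\theta|\ge s/\sqrt8$, and some endpoint has $|\cos\theta|\ge s/\sqrt8$. If neither endpoint has both properties, then $|\sin\theta|=|\cos\theta|$ somewhere on $\Gamma$. Altogether,
$$|\nabla f(d)|\gtrsim\rho\,h_1\max\{h_2,s\}^{P-2}.\tag{6}$$

On each component in Fact 6.3 the function $f$ is monotone, so the component has length at most $2\epsilon/\xi$. Wherever $|\nabla f|\ge2\xi$, one partial derivative is at least $\xi$ in absolute value. By Fubini's theorem, the part of $B(a,b,c)$ on which $|\nabla f|\ge2\xi$ has thickness $\lesssim\epsilon/\xi$.

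Treat separately the points with $\min\{h_1,h_2\}\le\omega$, and apply (6) to the rest. This bounds the thickness by a constant times $\omega+\epsilon/(\rho\omega^{P-1})$, which is $2\omega_0$ for $\omega=\omega_0$.

Separating only the points with $h_1\le\omega$ gives instead $\omega+\epsilon/(\rho\omega s^{P-2})$. For the best $\omega$ this is $2\omega_0(\omega_0/s)^{P/2-1}$. Since $P/2-1\ge1$, the two bounds imply the lemma. ∎

From now on we work in one of two settings.

- *General setting:* the norm is $L_p$, $\frac1{2P}<q<\frac1P$, and $\alpha=0$.
- *Euclidean setting:* the norm is $L_2$, $0<q<\frac12$, and $\alpha=q$.

**Lemma 6.5.** *In either setting, for distinct $a,b,c\in I^2$ and any $u\in I^2$,*
$$\operatorname{th}(B(a,b,c))\lesssim(\epsilon/|b-c|)^q,\tag{7}$$
$$\int_{I^2}\operatorname{th}(B(a,b,c))\,|c-u|^{-2q}\,dc\lesssim\epsilon^{2q}|a-b|^{-\alpha}.\tag{8}$$

**Proof.** *General setting.* Inequality (7) follows from Lemma 6.4, since thickness is bounded. For (8), let $\gamma=2qP-1\in(0,1)$. By Lemma 6.4,
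$$\operatorname{th}(B(a,b,c))\lesssim\omega_0^{1+\gamma}s^{-\gamma}\le\epsilon^{2q}\rho^{-2q}\big(|x_c-x_b|^{-\gamma}+|y_c-y_b|^{-\gamma}\big).$$
The second term contributes to (8) at most
$$\epsilon^{2q}\int_0^1|x-x_b|^{-2q}|x-x_u|^{-2q}\,dx\int_0^1|y-y_b|^{-\gamma}\,dy.$$
Both integrals are bounded, the first by the Cauchy–Schwarz inequality and $4q<1$. The other term is symmetric.

*Euclidean setting.* Let $\beta_z$ be the angle between $z-b$ and $z-c$. Then $|\nabla f(z)|=2\sin(\beta_z/2)$, and the law of cosines gives
$$\rho^2-f(z)^2=4|z-b|\,|z-c|\sin^2(\beta_z/2).\tag{9}$$
So $|\nabla f|^2\ge(\rho^2-f^2)/2$ on $I^2$.

For $|v|<\rho$ the level set $f=v$ is a line or a branch of a hyperbola. Being convex, it has length at most $2\pi r$ inside a disc of radius $r$. The set $|f|=\rho$ has area zero. By the coarea formula,
$$\operatorname{th}(B(a,b,c))\lesssim\int_{|v-t|\le\epsilon,\ |v|<\rho}\frac{dv}{\sqrt{\rho(\rho-|v|)}}\lesssim\min\Big\{\sqrt{\frac\epsilon\rho},\ \frac{\epsilon}{\sqrt{\rho^2-t^2}}\Big\}.$$
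The first bound in the minimum comes from direct integration. The second follows from the first if $\rho-|t|\le2\epsilon$, and from a pointwise bound on the integrand otherwise. The first bound gives (7).

Let $h=|a-c|\sin\beta_a$ be the distance from $c$ to the line $ab$. Taking $z=a$ in (9) gives $\rho^2-t^2\ge|a-b|h^2/\sqrt2$. Since thickness is bounded and $2q<1$, it follows that
$$\operatorname{th}(B(a,b,c))\lesssim\epsilon^{2q}|a-b|^{-q}h^{-2q}.$$
Finally, use coordinates parallel and perpendicular to $ab$, and bound $|c-u|$ below by its parallel component. This shows that $\int_{I^2}h^{-2q}|c-u|^{-2q}\,dc\lesssim1$, and (8) follows. ∎

### 6.2 Patterns in Long Runs

**Definition.** A *pattern* starts with two labels and introduces further labels in a sequence of steps. Each step names four distinct labels $(a,b,c,d)$, of which $a,b$ are old and $d$ is new. In a *double step*, $c$ is also new. In a *single step*, $c$ is old, and the step *spends* $c$. No label may be spent twice. The *size* of the pattern is its total number of labels.

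An *$(\epsilon,\ell)$-copy* of a pattern assigns distinct points to the labels so that every step has $|G(a,b,c,d)|\le\epsilon$ and $|a-b|\ge\ell$. We always take $0<\epsilon,\ell\le1$.

Fix an integer $J\ge3$.

**Lemma 6.6.** *Suppose that a set of $n$ points in $I^2$ contains no $(\epsilon,\ell)$-copy of a pattern of size $J$ or $J+1$. Then every run that deletes only edges of Euclidean length at least $\ell$ has $\lesssim n/\epsilon$ changes.*

**Proof.** Call a change *exceptional* if its gain exceeds $\epsilon$, or if it adds an edge that is not deleted later. Every tour has length at most $2n$, so at most $2n/\epsilon+n$ changes are exceptional.

From each change of the run we start an *exploration*. Record that change, and let $F$ consist of one of the edges it adds. Go through the later changes in order. Whenever a change deletes an edge of $F$, record it, remove its deleted edges from $F$, and insert both of its added edges. Stop when $F$ covers at least $J$ points or the run ends. The set $F$ is always contained in the current tour.

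A recorded change after the first is of one of two kinds.

1. Both deleted edges are in $F$. Then all degrees in $F$ are unchanged, and the total length of $F$ decreases.
2. It deletes $ab\in F$ and $cd\notin F$, and adds $ac$ and $bd$. Then the degrees of $c$ and $d$ in $F$ rise by one, and the others are unchanged.

Degrees never exceed two, so the second kind occurs at most $J$ times. During a stretch of changes of the first kind, the covered set is fixed and $F$ never repeats. Hence an exploration records at most $M$ changes, where $M$ depends only on $J$.

We claim that every exploration records an exceptional change. If the run ends first, the last recorded change is exceptional. Otherwise $F$ finally covers $J$ or $J+1$ points. Consider the recorded changes that enlarged the covered set. If only one of $c,d$ was new, we may assume that it was $d$, because $G(a,b,c,d)=G(b,a,d,c)$. The degree of $c$ then rose from one to two, which happens to each point at most once. So these changes form a pattern. If none were exceptional, they would give an $(\epsilon,\ell)$-copy, contrary to assumption.

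Every recorded change other than the first deletes an edge that was most recently added by a recorded change. So from any recorded change we can reach the start of the exploration in at most $M$ backward steps, with at most two choices at each step. A given change is therefore recorded by at most $2^{M+1}$ explorations. It follows that the run has at most $2^{M+1}\cdot3n/\epsilon$ changes. ∎

**Lemma 6.7.** *Fix a pattern of size $v\le J+1$, and assign to its labels independent points with densities at most $\phi$. The probability that they form an $(\epsilon,\ell)$-copy is $\lesssim\phi^v(\epsilon^q\ell^{-\alpha/2})^{v-2}$.*

**Proof.** At the cost of the factor $\phi^v$, we may take the points to be uniform. Expose them in the order in which they are introduced. Let $U$ be the set exposed so far, and let $\nu(u)$ be the Euclidean distance from $u\in U$ to the nearest other point of $U$. Define
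$$\Phi=\prod_{u\in U\text{ not yet spent}}\nu(u)^{-q}.$$
Initially $E[\Phi]\lesssim1$, and at all times $\Phi\gtrsim1$.

Suppose that a point $z$ is added. Let $u_0$ be its nearest point in $U$, at distance $r$. The point $z$ contributes a factor $r^{-q}$. The new value of $\nu(u_0)$ is $\min\{\nu(u_0),r\}\ge\nu(u_0)r/\sqrt2$. For any other $u\in U$ we have $\nu(u)\le|u-u_0|\le2|u-z|$, so $\nu(u)$ is at worst halved. Hence $\Phi$ is multiplied by a factor
$$\lesssim r^{-2q}\le\sum_{u\in U}|z-u|^{-2q}.\tag{10}$$

Let $\Psi$ equal $\Phi$ if all steps so far meet the conditions for a copy, and $0$ otherwise. We bound the conditional expectation of the new value of $\Psi$ after one step.

In a single step, spending $c$ multiplies $\Phi$ by $\nu(c)^q\le|b-c|^q$. The new point must lie in $B(a,b,c)$. By (10), (5) and (7), the conditional expectation is
$$\lesssim\Psi\,|b-c|^q(\epsilon/|b-c|)^q=\epsilon^q\Psi.$$

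In a double step, apply (10) to $c$ and then to $d$. Integrate over $d$ using (5), and then over $c$ using (8). The conditional expectation is $\lesssim\epsilon^{2q}\ell^{-\alpha}\Psi$.

Each of the $v-2$ new points thus contributes a factor $\lesssim\epsilon^q\ell^{-\alpha/2}$ to the final expectation of $\Psi$. Since $\Psi\gtrsim1$ for a copy, the lemma follows. ∎

### 6.3 Proof of Theorem 6.1

Fix $0<\zeta<q/2$ and an integer $J\ge2+2/\zeta$. Given $z\ge1$ and $\ell\le1$, define $\epsilon\le1$ by
$$n\phi\,\epsilon^q\ell^{-\alpha/2}=(n\phi z)^{-\zeta}.$$
There are boundedly many patterns of size $v\in\{J,J+1\}$, and at most $n^v$ ways to assign points to each. By Lemma 6.7, the probability that an $(\epsilon,\ell)$-copy exists is
$$\lesssim(n\phi)^2(n\phi z)^{-\zeta(J-2)}\le z^{-2}.$$
If none exists, then by Lemma 6.6 the number of changes in any run that deletes only edges of Euclidean length at least $\ell$ is
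$$\lesssim n/\epsilon=n(n\phi)^{(1+\zeta)/q}\,\ell^{-\alpha/(2q)}\,z^{\zeta/q}.\tag{11}$$

For (a) and (b), take $\ell=1/(zn\sqrt\phi)$. The probability that some two points are closer than $\ell$ is at most $\pi n^2\phi\ell^2=\pi/z^2$. The total exponent of $z$ in (11) is now $(\zeta+\alpha/2)/q\le1$. So, for every $z\ge1$, with probability $1-O(z^{-2})$ we have $R\lesssim zT$, where
$$T=n(n\phi)^{(1+\zeta)/q}(n\sqrt\phi)^{\alpha/(2q)}.$$
Integrating over $z$ gives $E[R]\lesssim T$.

For (a), use the general setting with $q$ close to $1/P$ and $\zeta$ small. For (b), use the Euclidean setting with $q$ close to $1/2$ and $\zeta$ small; here $\alpha/(2q)=1/2$. For (c), use the same Euclidean parameters, keep $\ell$ fixed in (11), and integrate over $z$ as before. ∎

## 7 Open Problems

- What is the Euclidean exponent? By Theorem 6.1(c), a lower bound with exponent above $3$ would have to exploit short edges.
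- Is the exponent $p+1$ also for some $p<4$? Our bounds leave the interval $[p+1,5]$ for $2<p<4$, and $[3,5]$ for $1<p<2$. The exponent under $L_1$ is open as well.
- What are the exponents in higher dimensions, and for $k$-opt with $k\ge3$?
- Under the norm of Theorem 4.1, does a natural pivot rule, such as first improvement, take superpolynomial time on uniform points from some initial tour?
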